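# Maximum Edge-Disjoint Paths in Planar Graphs with Capacities at Least $K$: A Nearly Tight Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the maximum edge-disjoint paths problem (MEDP) one routes as many unit demands as possible through a graph with integer edge capacities. For undirected planar graphs, Séguin-Charbonneau and Shepherd showed that the flow relaxation has a constant integrality gap once all capacities are at least 2. We determine, up to logarithmic factors, how this gap depends on a lower bound $K\ge2$ on the capacities. The worst gap lies between $1+\Omega(1/K)$ and $1+O(\log^7K/K)$, whatever the size of the graph. The upper bound follows from an additive rounding theorem: a $1-\eta$ fraction of the fractional value can be routed integrally while exceeding each capacity by only $O(\log^7(1/\eta))$. The bounds are algorithmic and concern the unweighted objective. The main step selects almost half of a family of paths and reroutes them with half the load, up to an error polylogarithmic in the maximum load.

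**Keywords—** Edge-disjoint paths, planar graphs, integrality gap, discrepancy, flow sparsifiers

## 1. Introduction

An instance of MEDP consists of an undirected graph $G=(V,E)$ on $n$ nodes, integer capacities $u(e)$, and demands $s_1t_1,\dots,s_kt_k$. The task is to choose paths for as many demands as possible, using each edge $e$ at most $u(e)$ times. Writing $\mathcal P_i$ for the set of $s_it_i$-paths, the flow relaxation is

$$\max\sum_{i}\sum_{P\in\mathcal P_i}f(P)\quad\text{s.t.}\quad \sum_{P\in\mathcal P_i}f(P)\le1\ \ \forall i,\qquad \sum_{P\ni e}f(P)\le u(e)\ \ \forall e,\qquad f\ge0.\tag{1}$$

With unit capacities, (1) has integrality gap $\Omega(\sqrt n)$ in planar graphs [9], and the problem is almost polynomially hard to approximate there [8]. A little more capacity changes this. Chekuri, Khanna and Shepherd [4] obtained a constant factor in planar graphs with congestion 4. Séguin-Charbonneau and Shepherd [17] proved that the gap is constant as soon as every capacity is at least 2. Constant factors have since been obtained for further classes of graphs and flows [6], [5].

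These theorems leave open how much capacity makes the relaxation almost exact. Suppose that all capacities are at least $K$. Randomized rounding [16] gives a gap of $1+O(\sqrt{\log n/K})$ when $K\ge\log n$. In general graphs some dependence on $n$ is unavoidable, since the gap is unbounded for every fixed $K$ [1]. For trees, Könemann, Parekh and Pritchard [10] proved a gap of $1+O(1/K)$. We know of no published bound for planar graphs that tends to 1 uniformly in $n$. Our main result is that planar graphs behave like trees, up to logarithms of $K$.

**Theorem 1.1.** *If $G$ is planar and all capacities are at least $K\ge2$, then the integrality gap of (1) is at most $1+O(\log^7K/K)$. A solution within this ratio, respecting all capacities, can be found in polynomial time.*

The term $1/K$ is necessary. Take a star with three leaves whose edges have odd capacity $c\in\{K,K+1\}$, and put $c$ demands between each two leaves. The fractional optimum is $3c/2$ and the integral optimum is $(3c-1)/2$.

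Theorem 1.1 is derived from a statement that needs no lower bound on the capacities.

**Theorem 1.2.** *Let $G$ be planar, let $f$ be a solution of (1) of value $F$ for real capacities $u\ge0$, and let $0<\eta\le1/2$. In time polynomial in the input size and $1/\eta$, one can route at least $(1-\eta)F$ demands so that each edge $e$ is used at most $u(e)+O(\log^7(1/\eta))$ times.*

We outline the proof. We scale $f$ up to an integral routing and then halve it repeatedly. If $U$ paths share an edge, a random half of them deviates from $U/2$ by about $\sqrt U$. Sampling therefore loses about $1/\sqrt K$, even before a union bound over the edges. We instead choose the half by discrepancy methods and then reroute it.

We first give two sufficient conditions for such a rerouting. For a family of *few paths*, it suffices to balance a system of linear constraints in which each path occurs only polylogarithmically often. For a family with *few terminals*, it suffices to balance a system whose effective number of constraints is linear in the number of terminals. We then cut every path into two end parts of the first kind and a middle part of the second kind. This cutting takes place in an auxiliary planar graph, called a *frame*, whose integral routings can be returned to $G$ with constant additive error.

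Several ingredients are borrowed. Rounding by repeated halving is from [13], and our discrepancy step combines [2] with [14]. The reduction to Okamura–Seymour instances, the parity correction by a join, and the clustering of terminals along trees follow [4], [17]. Our hierarchy of path separators is modelled on [18]. Cutting a disk along shortest paths and regluing it at portals was used for distance emulators in [3], and such emulators were applied to planar cut sparsifiers in [7].

## 2. Halving a Family of Paths

The *load* $\ell(e)$ of a family of paths is the number of its members that use $e$. To *reroute* a family is to replace each member by a path with the same ends. Walks are shortened to paths without comment.

**Theorem 2.1 (Halving).** *Let $U$ be a sufficiently large integer, and let $\mathcal P$ be a family of $k$ paths with load $\ell\le U$ in a connected planar graph. Suppose some of the paths are grouped into disjoint couples. In time polynomial in the input size and $U$, one can choose at least $(1/2-1/U)k$ paths, at most one from each couple, and reroute them with load at most $\ell/2+O(\log^7U)$.*

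### 2.1. From Halving to Disjoint Paths

*Proof of Theorem 1.2:* We may assume that $G$ is connected, that $\eta$ is small, that $F\ge1$, and that $u(e)\le F$ for all $e$. Let $f$ have $s$ paths in its support. Put $B=\lceil\eta^{-2}\rceil$, and let $N$ be the least power of two with $N\ge3s/\eta$.

Take $\lfloor(1-\eta/3)Nf(P)\rfloor$ copies of each path $P$. This gives at least $(1-2\eta/3)NF$ paths, and at most $N$ for each demand. Replace each edge $e$ by $\lfloor u(e)/B\rfloor+1$ parallel edges, each carrying at most $NB$ paths.

Couple the paths of each demand, leaving at most one single. Apply Theorem 2.1 with $U=2NB$, replace $N$ by $N/2$, and repeat until $N=1$. Each demand always has at most $N$ paths. One step increases $\ell/N$ by $O(\log^7(NB)/N)$. The total increase is thus $O(\log^7B)\le B$, which also verifies $\ell\le U$ at every step.

The final load on an original edge is at most
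$$(1-\eta/3)u(e)+(u(e)/B+1)\cdot O(\log^7B)\le u(e)+O(\log^7B).$$
The number of paths divided by $N$ shrinks overall by a factor of at least $\prod_N(1-1/(NB))\ge1-1/B$. ■

*Proof of Theorem 1.1:* We may assume $K\le k$, since otherwise the capacities are irrelevant. Let $A=O(\log^7K)$ be the additive error of Theorem 1.2 for $\eta=1/K$. If $A\le K/2$, apply that theorem after multiplying an optimal $f$, and $u$, by $1-A/K$. The resulting load is at most $(1-A/K)u+A\le u$, and the value is at least $(1-1/K)(1-A/K)F$. The finitely many remaining values of $K$ are covered by [17]. ■

### 2.2. Tools

We write $\delta(Y)$ for the set of edges leaving a node set $Y$. A *bond* is a minimal nonempty cut. The *cut condition* says that no cut separates more demands than its capacity. If every demand lies within a component, it is enough to check bonds.

**Lemma 2.2 ([15]).** *Suppose that all demand ends lie on one face of a plane graph with integer capacities $u\ge0$, and that the cut condition holds. Then all demands can be routed with load at most $u+1$, in polynomial time.*

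The Okamura–Seymour theorem gives load at most $u$ when capacities plus demands have even degrees. Raising the capacities on a join of the odd nodes gives the form above. We also use the standard fact that a bond splits the terminals of its component into two intervals of their cyclic order on the face.

**Lemma 2.3 ([14], in the form of [11]).** *There is a constant $c_0>0$ with the following property. Let $\xi\in[-1,1]^m$, and let vectors $a\in\mathbb R^m$ be given with thresholds $\theta_a\ge0$ such that $\sum_ae^{-\theta_a^2/16}\le c_0m$. In polynomial time one can find $\xi'\in[-1,1]^m$ with at least half of its coordinates in $\{-1,1\}$ and with $|\langle a,\xi'-\xi\rangle|\le O(\theta_a\|a\|_2)$ for all $a$.*

**Lemma 2.4 ([12]).** *Given a planar graph on $m$ nodes and $r\ge1$, one can find in polynomial time $O(m/\sqrt r)$ nodes whose deletion leaves components with at most $r$ nodes.*

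## 3. The Halving Algorithm

### 3.1. Overview

A *cell* is a graph drawn in a closed disk that meets the boundary circle only in nodes. These nodes are its *ports*. The next theorem is proved in Section 4.

**Theorem 3.1 (Frames).** *Let $q$ be a sufficiently large integer. Let $G$ be a connected planar graph with integer capacities $1\le u\le q$, and let $X$ be a set of $h\ge1$ nodes. In time polynomial in the size of $G$ and $q$, one can construct a connected planar capacitated graph $G'$, the* frame, *with the following properties.*

*(a) $G'$ arises from $G$ by subdividing edges, identifying new nodes, and adding edges called* rails. *Each part of a subdivided edge keeps its capacity. Rails have capacity at least $q^2$.*

*(b) Any routing of pairs from $X$ within the capacities of $G'$ can be converted in polynomial time to a routing of the same pairs in $G$ with load at most $u+7$.*

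*(c) $G'$ is obtained from disjoint cells by identifying pairs of ports. The nodes of $X$ and the ends of rails are ports. Replacing the non-rail part of each cell by a star on its ports gives a planar graph.*

*(d) The ports of each cell are partitioned into at most $q^{130}$* sides. *There are $hq^{O(1)}$ sides and cells in total.*

*(e) A side is a single port or a* chain. *A chain is a sequence of ports $v_1,\dots,v_t$ with* scales *$\rho_i$, where $\rho_1\ge q^{60}$ and $\rho_{i+1}\ge\rho_i+\rho_i^{0.9}$. For $i>1$ the cell has a rail $v_{i-1}v_i$ of capacity at least $\rho_i^{0.8}$. Its non-rail edges at $v_i$ have total capacity at most $4q\rho_i^{0.9}$.*

By (a), a family of paths in $G$ has an *image* in $G'$. The image uses no rail, and its load on each part of $e$ is at most the original load on $e$.

A *row* for a family $\mathcal P$ is a vector $a\in\mathbb Z_{\ge0}^{\mathcal P}$. The *error* of $z\in[0,1]^{\mathcal P}$ on $a$ is $|\sum_Pa_P(z_P-1/2)|$. The paths *selected* by $z$ are those with $z_P=1$. The next two lemmas produce rows on which small error guarantees that the selected paths can be rerouted.

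### 3.2. Families with Few Paths

**Lemma 3.2.** *Let $\mathcal P$ be a family of at most $m$ paths, $m\ge2$, with load $\ell$ in a planar graph. One can construct rows, over which the coefficients of each path sum to $O(\log^3m)$, with the following property. If $z$ has error at most $\Delta\ge1$ on every row, then the selected paths can be rerouted with load at most $\ell/2+O(\Delta\log^4m)$, using only edges with $\ell>0$.*

*Proof:* **Drawing.** Thicken the nodes to discs and the edges to bands. Draw each path as a curve that follows its bands parallel to the other curves, traverses its inner discs in straight segments, and stops just inside its end discs.

If two curves cross twice, exchange their parts between the two crossings and straighten again. If a resulting walk repeats a node, shorten it. The ends are unchanged, no load rises, and the pair (total length, number of crossings) decreases lexicographically. So we may assume that any two curves cross at most once. We treat each component $H$ of the union of the paths separately.

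Fix a root path. For a node $v$, let the *spine* $A(v)$ be a shortest sequence of paths that starts with the root path, ends with a path through $v$, and has consecutive members sharing a node. By minimality, a path meets at most three members of a spine, and a node lies on at most two.

**Separators.** We claim that, for any node weights of total 1, deleting the nodes of at most three spines leaves components of weight at most $3/4$.

We may assume $H$ has at least three nodes. Triangulate its underlying simple graph, and move each node's weight to an incident triangle. If a triangle receives weight at least $1/4$, use the spines of its three nodes.

Otherwise fix a node $o$ of the root path and, for each $v$, an $ov$-path $J(v)$ within $A(v)$. For an edge $vv'$ of the triangulation, $J(v)+vv'+J(v')$ modulo 2 is the boundary of two complementary sets of triangles. Let $L(vv')$ be the lighter one. If its weight is at least $1/4$, then $A(v)$ and $A(v')$ suffice.

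Suppose this never happens. For any triangle $t$, the sum modulo 2 of $L$ over the three edges of $t$ has the same boundary as $t$ and has weight below $3/4$. It therefore equals $\{t\}$. Summing over all $t$ counts each edge twice, so the empty set equals the set of all triangles. This contradiction proves the claim.

**Pieces.** Call $H$ the *zone* of depth 0. In a zone $D$, apply the claim to $H$ with weights given by the path ends in $D$. Delete from $D$ the nodes of the resulting spines, and give these nodes the depth of $D$. The remaining components that contain path ends are the child zones. Nodes that are never deleted have infinite depth. Every path end receives depth $O(\log m)$.

Scan a path from each end, and cut it at every node whose depth is smaller than all depths seen before in that scan. This gives $O(\log m)$ *pieces*. Each piece has one end $y$ deleted in some zone $D$, and all its nodes except possibly the other end $y'$ lie in $D$. The node $y'$ was deleted in $D$ or in an ancestor of $D$.

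The *class* of the piece is $(D,A,A')$, where $A$ and $A'$ are spines that caused the deletion of $y$ and $y'$. Each edge of the piece has an end in $D$. Hence an edge is used by $O(\log^2m)$ classes.

**Rows.** Fix a class. Let $Z$ consist of a close parallel copy of the curve of each member of $A$ and $A'$, together with one straight connector in a common disc for each two consecutive members. Then $Z$ is connected, each curve crosses $Z$ only $O(1)$ times, and $Z$ divides each band into at most five strips.

Let $H_Z$ be the graph whose nodes are the components of the discs minus $Z$, and whose edges are the strips used by the class. Cut the pieces of the class at their crossings with $Z$, and call the resulting paths of $H_Z$ *chords*. Orient them arbitrarily. Every chord end is a node that touches $Z$. Thus all chord ends lie on the face of $H_Z$ containing $Z$.

List these $O(m\log m)$ terminals component by component, following the cyclic order within each component. For each two dyadic intervals $I,J$ of the list, create a row that counts each path's chords from $I$ to $J$. A path has $O(\log m)$ chords, and each is counted in $O(\log^2m)$ rows.

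The number of chords separated by a bond of $H_Z$ is a sum of $O(\log^2m)$ rows. So the number of selected chords that it separates is at most half the load of the class on the bond, plus $O(\Delta\log^2m)$. By Lemma 2.2, the selected chords can be routed with half the load of the class plus $O(\Delta\log^2m)$ on each strip. Summing over strips and classes proves the lemma. ■

### 3.3. Families with Few Terminals

**Lemma 3.3.** *There is a constant $c_1$ with the following property. Let $U$ be sufficiently large, and let $\mathcal P$ be a family with load $\ell\le U$ in a connected planar graph, whose ends lie in a set of $h$ nodes. One can construct rows $a$ and thresholds $\theta_a\ge0$ with*
$$\sum_ae^{-\theta_a^2/16}\le hU^{c_1}$$
*such that, if $z$ has error at most $U\theta_a\|a\|_2$ on each row, then the selected paths can be rerouted with load at most $\ell/2+9$.*

*Proof:* Apply Theorem 3.1 with $q=U$ and $u=\lceil\ell/2\rceil+1$. Orient the images of the paths, and cut them at all ports into chords. Each chord lies in one cell.

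A *block* of a cell is a side, or a single port of a chain. Sides have scale 0. For each ordered pair of blocks $I,J$, create a row counting each path's chords from $I$ to $J$. The scale $\rho$ of the row is the larger of the scales of $I$ and $J$. Its threshold is 0 if $\rho\le U^{3000}$, and $\rho^{0.01}$ otherwise.

By (e), a chain has $O(\rho^{0.1})$ ports of scale at most $\rho$. So a cell has $O(U^{260}\rho^{0.2})$ rows of scale at most $\rho$, for $\rho\ge1$. Together with (d), this gives the bound on the thresholds.

A row of scale $\rho>0$ is a $0,1$ vector, since the images are simple paths. By (e) it has at most $8U\rho^{0.9}$ ones. Its error is therefore at most $\sqrt\rho$, and is zero when $\rho\le U^{3000}$.

Consider a cut $\delta(Y)$ in a cell. Let $\rho$ be the largest $\rho_i$ for which a chain rail $v_{i-1}v_i$ is in the cut, or $\rho=0$ if there is none. In each chain, the ports of scale above $\rho$ lie all in $Y$ or all outside $Y$. Hence the indicator function of $Y$ on the ports is a combination, with coefficients in $\{0,\pm1\}$, of blocks of scale at most $\rho$. The same holds for the complement of $Y$.

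By bilinearity, the error of $z$ on the number of chords separated by the cut is zero if $\rho\le U^{3000}$. Otherwise it is at most
$$O(U^{260}\rho^{0.2})\sqrt\rho\le\rho^{0.8}-1.$$
In the latter case the cut contains a rail of capacity at least $\rho^{0.8}$, which no image uses. Thus the selected chords satisfy the cut condition even after every capacity is lowered by 1. Lemma 2.2 routes them within each cell, and (b) finishes the proof. ■

### 3.4. The Overall Routing

*Proof of Theorem 2.1:* Take $c_1$ to be a positive integer and put $q=U^{c_1+3}$. Apply Theorem 3.1 to the set of path ends, with capacities $u=\lceil\ell/2\rceil+\beta$. Here $\beta=O(\log^7U)$ is fixed at the end, and none of the estimates below depends on it. We work with the images of the paths in $G'$.

**Cutting the paths.** A *hub* is a component of the subgraph of $G'$ formed by the ports and the rails. Each side lies in one hub. By (c) and (d), the incidence graph of hubs and cells is planar and has $kq^{O(1)}$ nodes.

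Apply Lemma 2.4 to this graph. *Mark* every deleted hub, every hub incident with a deleted cell, and every hub containing more than $r$ path ends. For a suitable $r=q^{O(1)}$, at most $k/q$ hubs are marked. Each component of $G'$ minus the marked hubs contains at most $r^2$ path ends.

Such a component, together with its edges to marked hubs, is a *region*. Regions are edge-disjoint. A path that avoids the marked hubs is *local*. For any other path $P$, let $y$ and $y'$ be its first and last nodes in marked hubs. Its parts before $y$ and after $y'$ are also called local. Each region contains at most $r^2$ local paths.

Place tokens at $y$ and $y'$. In each marked hub, take a rooted spanning tree of rails and process it from the leaves upwards. A node becomes a *centre*, and keeps its tokens, if it is the root or holds at least $q$ tokens. Otherwise it passes them to its parent. There are at most $3k/q$ centres, and each rail is traversed by fewer than $q$ tokens.

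The *middle path* of $P$ is its part from $y$ to $y'$, extended at both ends along the routes of its tokens. Its ends are centres. To reroute $P$, it suffices to reroute its local paths and its middle path, and to join them by a second copy of the token routes.

**The rows.** Apply Lemma 3.2 in each region. This gives the *local rows*, over which the coefficients of each original path sum to at most some $t=O(\log^3U)$.

Replace each rail by $q$ parallel edges, so that the middle paths have load at most $U$, and apply Lemma 3.3 to them. This gives the *middle rows*, which satisfy $\sum_ae^{-\theta_a^2/16}\le3k/U^3$.

**Choosing the half.** Introduce a variable $\xi\in[-1,1]$, initially 0, for each couple and each single path. For a couple $P,P'$ put $z_P=(1+\xi)/2$ and $z_{P'}=(1-\xi)/2$. For a single path use the first formula. Expressing a row in these variables does not increase its norm.

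A variable is *live* if it is not $\pm1$. Let $C$ be a large constant. While the number $m$ of live variables exceeds $\max(k/U,C)$, apply Lemma 2.3 to them with the following rows:

- the middle rows, with their thresholds;
- the all-ones row, with threshold 0;
- each local row whose coefficients on the paths of live variables sum to more than $Ct$, with threshold 0.

There are at most $2m/C$ rows of the last kind, so the hypothesis of the lemma holds. The process stops after $O(\log U)$ rounds.

Each middle row ends with error $O(\log U)\theta_a\|a\|_2\le U\theta_a\|a\|_2$. A local row has error 0 as long as it is included, and changes by at most $Ct$ afterwards. Also $\sum_Pz_P=k/2$.

Now apply Lemmas 3.2 and 3.3. On a part of an edge $e$, the loads of the local and middle paths sum to at most $\ell(e)$. The selected paths are therefore rerouted with load at most $\ell(e)/2+O(\log^7U)$ there. Choose $\beta$ to cover this error. On a rail the total load is $O(q)\le q^2$. By (b), the routing returns to the original graph with 7 more units on each edge.

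At least $k/2-m$ paths are selected. If $m\le k/U$ we are done. Otherwise $m\le C$, and we add one path for each live variable on its original route. ■

## 4. Constructing the Frame

We now prove Theorem 3.1. We cut the sphere open along a dual tree, and then cut the resulting disk into cells. Along each cut we merge consecutive edges into windows. Merging is harmless where all relevant cuts are much larger than the window. The exceptions are long thin tubes, which we call necks and treat separately.

### 4.1. The Dual Tree

We identify the edges of $G$ with those of its dual $G^*$, and use $u$ as a length function on $G^*$. Choose a face incident with each node of $X$. Take a tree $T$ in $G^*$ that contains the chosen faces and has only chosen faces as leaves. The chosen faces and the faces of degree at least 3 in $T$ divide $T$ into $O(h)$ *key paths*.

Removing the edges and inner faces of a key path $Q$ leaves two subtrees $T_A$ and $T_B$. If they can be joined by a path shorter than $Q$, we make this exchange. The integer length of $T$ drops, so after polynomially many steps **every key path is a shortest path between its two subtrees**.

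An *arc* is a path or cycle of $G^*$ with both ends on $T$ and with no edge or inner face on $T$. A key path has two *banks*, left and right. A *rung* of $Q$ is an arc whose ends $a,b$ are inner faces of $Q$ and which attaches to opposite banks. A rung together with $Q[a,b]$ is a dual cycle separating $T_A$ from $T_B$.

We shall place $O(1)$ *breakpoints* on each key path, including its ends. They divide $T$ into *segments*. For a face $a$ of $T$, let $\rho(a)$ be the number of edges of $T$ between $a$ and the nearest breakpoint.

### 4.2. Necks

Process the key paths one at a time. Put $w=u+4$, except that $w=\infty$ on edges with both ends in a previously defined neck. Put $\tau=1/(4q)$.

**Levels.** Let $Q$ be the current key path and $L=\lfloor u(Q)/q\rfloor$. If $L=0$ there is nothing to do. For $1\le i\le L$, consider the faces at distance at least $iq$ from $T_A$, and let $F_i$ be the component that they induce containing $T_B$.

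The complement of $F_i$ is connected in $G^*$, so the edges leaving $F_i$ form a cycle $C_i$ of $G$. Each such edge joins a face at distance below $iq$ to one at distance at least $iq$. Since $u\le q$, the cycles $C_i$ are edge-disjoint.

The *level* of a face is the number of sets $F_i$ containing it. Adjacent faces differ in level by at most 1. The face of $Q$ at distance $y$ from $T_A$ has level $\lfloor y/q\rfloor$.

Let $\mathrm{lo}(v)$ and $\mathrm{hi}(v)$ be the least and greatest levels of faces at a node $v$. Then $v\in C_i$ exactly when $\mathrm{lo}(v)<i\le\mathrm{hi}(v)$. Consequently, a connected subgraph containing a node with $\mathrm{lo}<i$ and a node with $\mathrm{hi}\ge i$ meets $C_i$.

The sets $A=\{\mathrm{lo}=0\}$ and $B=\{\mathrm{hi}=L\}$ are connected. Their union contains $X$ and the ends of all edges of the other key paths.

**Two cuts.** Define
$$g(i)=\min\{w(\delta(Y)):A\subseteq Y\subseteq\{\mathrm{hi}\le i\}\}\qquad(0\le i<L),$$
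$$g'(i)=\min\{w(\delta(Y)):B\subseteq Y\subseteq\{\mathrm{lo}\ge i\}\}\qquad(0<i\le L).$$
If either function is always infinite, we do nothing. Otherwise let $p$ minimize $g(i)+\tau i$, and let $p'$ minimize $g'(i)-\tau i$. Let $S$ and $S'$ attain $\kappa=g(p)$ and $\kappa'=g'(p')$. The last face of $Q$ of level $p$ and the first of level $p'$ become breakpoints.

If
$$\max(\kappa,\kappa')<2\tau(p'-p),\tag{2}$$
we call $M=V\setminus(S\cup S')$ a *neck*. In this case $p+\kappa\le p'-\kappa'$, and no edge joins $S$ to $S'$. The neck contains $C_{p+1},\dots,C_{p'}$ and the boundary of every face whose level is strictly between $p$ and $p'$.

For a neck we add one more breakpoint $a^*$. Choose a rung $R$, with ends $a^*,b^*$, that minimizes $\mu=u(R)+u(Q[a^*,b^*])$. We claim that such a rung exists and that
$$u(\delta(Y))\ge\mu\qquad\text{whenever }S\subseteq Y\subseteq S\cup M.\tag{3}$$
Indeed, $\delta(Y)$ contains a bond separating $A$ from $B$. This bond is a dual cycle that avoids $T_A$ and $T_B$ and separates them, so it contains a rung. The rest of the cycle is at least as long as the part of $Q$ between the ends of that rung.

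The segments between the breakpoints of levels $p$ and $p'$ are then called *neck segments*.

**Lemma 4.1.** *Necks are connected and pairwise disjoint. Moreover, let $Z\subseteq M\cap\{\mathrm{hi}<p+\kappa\}$. Let $\alpha$ be the total $w$-capacity between $S$ and $Z$, and let $E_Z$ be the set of edges between $Z$ and $M\setminus Z$. Then $\alpha\le w(E_Z)+|E_Z|$. The symmetric statement holds at $S'$.*

*Proof:* By induction, an earlier neck is connected. It meets $A\cup B$, and its edges have infinite $w$. So it lies in $S$ or in $S'$, and is disjoint from $M$.

For the inequality we may assume that $Z$ is connected and adjacent to $S$. Let $j=\max(0,\max_Z\mathrm{hi}-p)$, so $j<\kappa$. The set $S\cup Z$ is a candidate for $g(p+j)$, and $g(p+j)\ge\kappa-\tau j$. Hence $\alpha\le w(E_Z)+\tau j$. It remains to show $|E_Z|\ge\tau j$.

The set $Z$ meets each of $C_{p+1},\dots,C_{p+j}$. If it contains none of them, then $|E_Z|\ge j$. If it contains $C_i$, then $Y=Z\cup\{\mathrm{hi}<i\}$ has $\delta(Y)\subseteq E_Z$. In that case $w(E_Z)\ge g(p+j)\ge\kappa/2$. Since $w\le2q$ on $E_Z$, we get $|E_Z|\ge\tau\kappa\ge\tau j$.

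Finally we show that $M$ is connected. The cycles $C_{p+1},\dots,C_{p'}$ are joined within $M$ by the boundaries of the faces of $Q$ between them. A component of $M$ missing all these cycles would lie in $\{\mathrm{hi}\le p\}$, in $\{\mathrm{lo}\ge p'\}$, or in $\{\mathrm{lo}=\mathrm{hi}=i\}$ for some $p<i<p'$. In the first two cases the inequality shows that it has no neighbours. In the third case its neighbours lie in $M$, so again it has none. This contradicts the connectivity of $G$. ■

The next lemma lets us ignore the capacities inside a neck.

**Lemma 4.2.** *Suppose that pairs from $X$ are routed with load at most $u+4$ on $\delta(M)$. Suppose also that the number $\nu$ of pairs with one end in $S$ and the other in $S'$ is at most $(1+1/q)\mu$. Then the pairs can be rerouted with load at most $u+7$ inside $M$, without raising any other load.*

*Proof:* From each path that meets $M$, discard the part between its first and last nodes in $M$. Give each edge $e\in\delta(M)$ a total of $w(e)$ *slots*. We must join prescribed disjoint pairs of slots through $M$. Exactly $\nu$ of the pairs have one slot in $\delta(S)$ and one in $\delta(S')$.

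By (3) and $u\le q$, there is an integral flow of value $\nu$ from $S$ to $S'$ within the capacities $w$. Raise the capacities inside $M$ to $w+1$. By Lemma 4.1, $\delta(S)$ is now a minimum cut between $S$ and $\{\mathrm{hi}\ge p+\kappa\}$. We can therefore augment the flow along paths from $S$ that stop on reaching $C_{p+\kappa}$, until $\delta(S)$ is saturated. Symmetrically, we saturate $\delta(S')$ by augmenting from $C_{p'-\kappa'+1}$. The two operations change disjoint sets of edges.

Decompose the flow into paths. At least $\nu$ of them run from $S$ to $S'$. Keep $\nu$ of these as *through walks*. Split each of the others into an initial part ending on $C_{p+\kappa}$ and a final part starting on $C_{p'-\kappa'+1}$. Now every slot at $S$ begins a walk that meets all of $C_{p+1},\dots,C_{p+\kappa}$. The symmetric statement holds at $S'$.

Two walks at $S$ can exchange their slots by way of one of these cycles. We cut both walks at nodes of the cycle and reconnect them crosswise along it. This adds at most 2 to the load on the cycle. The far ends are unchanged, so the new walks still meet all $\kappa$ cycles.

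At most $\nu$ exchanges at $S'$ put the through walks in the required slots there. At most $\nu$ exchanges at $S$ then give each its prescribed partner. Each remaining pair has both slots at the same end of the neck, and we join its two walks along a cycle.

There are at most $\kappa$ operations at $S$ and at most $\kappa'$ at $S'$, so each operation can use its own cycle. The load is at most $w+3=u+7$. ■

Away from the necks, a short arc can end only near a breakpoint, unless it returns to the bank from which it started.

**Lemma 4.3.** *Let $R$ be an arc with ends $a,b$ that uses no edge inside a neck. Then neither end is an inner face of a neck segment. Moreover, one of the following holds:*

*(i) $a$ and $b$ are inner faces of one key path, and $R$ attaches to the same bank at both;*

*(ii) $\rho(a),\rho(b)\le q^3u(R)$.*

*Proof:* The first assertion holds because the boundary of such a face lies in the neck.

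Put $\lambda=u(R)$ and suppose (i) fails. We bound $\rho(a)$, and may assume that $a$ is an inner face of a key path $Q$. If $b\in T_A\cup T_B$, then $\rho(a)\le\lambda$ because $Q$ is shortest. So let $R$ be a rung, and let $t$ be the level of $a$. If $t\le\lambda$ or $t\ge L-\lambda$, then $\rho(a)\le q(\lambda+1)$.

Otherwise consider the dual cycle $R+Q[a,b]$. Its $u$-length is at most $2\lambda$. It uses no edge of an earlier neck, so its $w$-length is at most $10\lambda$. All its faces have levels within $\lambda$ of $t$. Hence $g(t+\lambda)\le10\lambda$ and $g'(t-\lambda)\le10\lambda$. The choice of $p$ and $p'$ gives
$$11\lambda\ge\kappa+\tau(p-t),\qquad 11\lambda\ge\kappa'+\tau(t-p').$$

If $t\le p$ or $t\ge p'$, then $t$ is within $11\lambda/\tau$ of $p$ or $p'$. If $p<t<p'$, then (2) fails, since otherwise the boundary of $a$ would lie in a neck. The displayed inequalities then give $11\lambda\ge\tau(p'-p)$. In each case $\rho(a)\le q(44q\lambda+1)\le q^3\lambda$. ■

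### 4.3. Windows and Cells

**Cutting along a path.** Given a dual path and an integer $\rho_0\ge q^{60}$, we partition its edges into intervals called *windows*. Split the path into two halves by number of edges, and scan each half from its outer end.

If the half has fewer than $2\rho_0$ edges, each edge is a window. Otherwise each of its first $\rho_0$ edges is a window, and the rest is divided into *wide* windows. A wide window preceded by $\rho$ edges has scale $\rho$ and contains $\lceil\rho^{0.9}\rceil$ edges. The last window absorbs the remainder, and has at most $4\rho^{0.9}$ edges.

Cut each edge of the path into two halves with the same capacity. On each bank, identify the loose ends belonging to one window into a single port. The two ports of a window are *twins*. On each bank, join consecutive wide windows of the same half by a rail of capacity $\lceil\rho^{0.8}\rceil$, where $\rho$ is the larger of their scales. Each bank receives at most $4\rho_0$ single ports and two chains.

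**The first cell.** Cut along every segment of $T$ with $\rho_0=q^{60}$, except that a neck segment forms a single window whose ports are single sides. Also slit the sphere from each node of $X$ to its chosen face, so that this node becomes a single port. The result is a cell $D_0$ with $O(hq^{60})$ sides.

A *gap* of a cell is an interval of its circle between consecutive ports. For gaps $x,y$, let $d(x,y)$ be the least total capacity crossed by a curve in the disk that joins them and avoids the nodes. Such a curve is a shortest path in the dual of the cell. Every rail runs alongside a gap, with nothing between them. A rail can therefore occur only as the first or last edge of such a path, and this remains true after further cuts.

**Splitting a cell.** Suppose a cell has $m>q^{130}$ sides. Put weight 1 on one port of each side. Call two gaps *balanced* if both intervals between them have weight at least $m/3$.

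Choose a balanced pair $a,b$ minimizing $d(a,b)$, and a shortest dual path $P$ between them. Cut along $P$ with $\rho_0=\lceil q^{60}\sqrt m\rceil$, and recurse on the two resulting cells. A chain containing the gap $a$ or $b$ is split there, and the halves of a cut rail count as rails.

The frame $G'$ is obtained from the final cells by identifying all twins. The cells are drawn on the sphere with disjoint interiors, and properties (a), (c) and (e) hold by construction.

For (d), each child has between $m/3$ and $3m/4$ sides, and the two together have at most $m+10q^{60}\sqrt m$. Since $2/\sqrt3>1.15$, the sum of $\Phi(m)=m-100q^{60}\sqrt m$ over the cells does not increase in a split. Every child has $\Phi(m)\ge m/2$. So the final cells have at most twice as many sides as $D_0$, which proves (d). The recursion has logarithmic depth, and a child has at most twice as many edges as its parent. The construction is therefore polynomial.

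**Lemma 4.4.** *Glue the final cells back together along all cuts except $T$. In the resulting disk, any two gaps $x,y$ of $D_0$ are joined by a curve crossing capacity at most $(1+1/q)\,d_{D_0}(x,y)$.*

*Proof:* Consider one split and a shortest path between gaps $x,y$ of the parent. We may assume that it follows $P$ between its first and last faces on $P$. If $x$ and $y$ belong to the same child, then this path survives in that child.

Otherwise the cyclic order is $a,x,b,y$, and the path meets $P$ in a face $f$. We claim that
$$d(x,y)\ge\min(d(a,f),d(b,f)).\tag{4}$$
Each of the four intervals between $a,x,b,y$ has weight at most $2m/3$. If all have weight below $m/3$, then $x,y$ is balanced and $d(x,y)\ge d(a,b)$. Otherwise two consecutive gaps, say $x,b$, are balanced. Then
$$d(a,f)+d(f,b)=d(a,b)\le d(x,b)\le d(x,f)+d(f,b),$$
which gives (4).

In the children, we detour from $f$ along the banks to an end of its window, and cross there. Let $\rho$ be the number of edges from $f$ to the nearer end of $P$. The extra cost, including rails, is zero if $\rho<\rho_0$ and $O(q\rho^{0.9})$ otherwise. By (4) we have $d(x,y)\ge\rho$. The relative increase is thus $O(q\rho_0^{-0.1})=O(q^{-5}m^{-0.05})$.

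The new curve consists of one gap-to-gap curve in each child, so the argument can be repeated. Along a branch of the recursion $m$ decreases geometrically. The total factor is $1+O(q^{-5})\le1+1/q$. ■

### 4.4. Returning a Routing to $G$

It remains to prove (b). Take a routing within the capacities of $G'$. Cut each path wherever it passes from one bank of $T$ to the other. This gives chords between ports of $D_0$. By Lemma 4.4,
$$\text{two gaps }x,y\text{ separate at most }(1+1/q)\,d_{D_0}(x,y)\text{ chords.}\tag{5}$$

The rails at a port of a wide window $W$ have total capacity at most $u(W)/q$. Hence at most $(1+1/q)u(W)$ paths change banks at any window $W$ of $T$.

Assign these crossings to the edges of $W$ in proportion to $u$, rounding the prefix sums. Every subinterval $I$ of $W$ then receives at most $(1+1/q)u(I)+1$ crossings. In particular, an edge $e$ receives at most $u(e)+2$.

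Each chord now defines a demand in $G_0=G-E(T)$. Its ends are nodes of $X$ or the appropriate ends of the assigned edges. The graph $G_0$ is connected, and all these ends lie on the face created by deleting $E(T)$.

Give the edges inside necks infinite capacity, and all other edges capacity $u+3$. We verify the cut condition. A finite bond that separates a demand is an arc $R$ as in Lemma 4.3. Put $\lambda=u(R)$, so $\lambda\le q|R|$.

In case (i), every separated demand has an end on one fixed bank of $Q[a,b]$. Since $u(Q[a,b])\le\lambda$, there are at most $(1+1/q)\lambda+2\le\lambda+3|R|$ such demands.

In case (ii), slide each end of $R$ along its bank to an end of its window, obtaining gaps $x,y$. For an end $a$ with $\rho(a)<q^{60}$, no move is needed and no rail is crossed. Otherwise the added length, including a rail, and the change in the number of separated demands are both
$$O(q\rho(a)^{0.9})\le O(q^{-5}\rho(a))\le O(\lambda/q^2).$$
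By (5), the bond separates at most $(1+2/q)\lambda\le\lambda+3|R|$ demands.

Lemma 2.2 now routes all these demands. Joining them through their assigned edges of $T$ routes the original pairs in $G$, with load at most $u+4$ on every edge that is not inside a neck.

Finally, consider a neck. The two gaps at its breakpoint $a^*$ are at distance at most $\mu$ in $D_0$, as one sees by following the optimal rung and then a bank. These gaps separate $X\cap S$ from $X\cap S'$, and they separate no twins. Every pair with ends in both $S$ and $S'$ therefore has a chord that they separate. By (5), there are at most $(1+1/q)\mu$ such pairs.

The necks are disjoint, so Lemma 4.2 applies to each in turn. This proves (b) and completes the proof of Theorem 3.1. ■

## 5. Conclusions

For unweighted MEDP in undirected planar graphs, a minimum capacity of $\tilde O(1/\varepsilon)$ makes the flow relaxation accurate to within $1+\varepsilon$, and $\Omega(1/\varepsilon)$ is necessary. All the logarithmic factors come from Lemma 3.2, and we have not optimized them. We do not know whether the gap is $1+O(1/K)$, as it is in trees.

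The halving step discards a small fraction of the paths, but does not control which ones. Our proof therefore does not give the same bound for demands with arbitrary weights. Node capacities and directed planar graphs are also outside its scope, since we rely throughout on the Okamura–Seymour theorem.
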